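# Implicit Bias of Matrix AdamW: A Determinant Constraint in Place of the Spectral Norm

Claude

*Autonomous unpublished manuscript*

## Abstract

Xie and Li showed that AdamW inherits the $\ell_\infty$ constraint of sign descent with weight decay. Replacing the coordinate-wise second moment by a matrix gives full-matrix AdamW and one-sided Shampoo, which are smoothed versions of spectral descent. One therefore expects a spectral norm constraint. We show that the constraint is instead a *determinant ball*, $\det(I-\kappa\lambda^2XX^\top)\ge\rho^{2d}$, where $\kappa$ and $\rho$ are explicit functions of $\beta_1,\beta_2$. A dense subset of this ball consists of possible limits, and no limit lies outside its dilation by $1.02$, in any dimension. The description is exact when $\beta_1=0$, when $\beta_1\ge\beta_2$, and when $d=1$. The determinant ball equals the spectral ball at $\beta_1=\beta_2$ and tends to the Frobenius ball of radius $\sqrt d/\lambda$ as $\beta_2\to1$. The main tool is a sharp bound on the mean squared update of matrix Adam with momentum.

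## 1 Introduction

Normalized steepest descent with weight decay $\lambda$ can only converge to KKT points of $\min_{\|x\|\le1/\lambda}L(x)$, whatever the norm (Xie and Li, 2024, Theorem 3.7). For the $\ell_\infty$ norm, Xie and Li prove that this survives the two moving averages of AdamW (Loshchilov and Hutter, 2019) when $\beta_1\le\beta_2$. A single update can leave the unit ball, but the average update cannot.

The same smoothing, applied to steepest descent in the spectral norm, gives Algorithm 1. For $n=1$ it is full-matrix AdamW. For general $n$ it is the AdamW form of one-sided Shampoo (Xie et al., 2025a; An et al., 2025; Li et al., 2026). Ordinary AdamW runs the case $d=n=1$ on each coordinate.

> **Algorithm 1 (Matrix AdamW).** The initial state is $X_0,M_0\in\mathbb R^{d\times n}$ and $V_0\succ0$. For $t=1,2,\dots$:
>
> - $G_t=\nabla L(X_{t-1})$
> - $M_t=\beta_1M_{t-1}+(1-\beta_1)G_t$
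> - $V_t=\beta_2V_{t-1}+(1-\beta_2)G_tG_t^\top$
> - $\Delta_t=V_t^{-1/2}M_t$
> - $X_t=X_{t-1}-\eta_t\Delta_t-\lambda\eta_tX_{t-1}$

This algorithm is usually understood as AdamW acting on singular values. To test that picture, we ask:

> *Which points can AdamW converge to when its second moment is a matrix?*

Throughout, $\lambda>0$ and $0\le\beta_1<\sqrt{\beta_2}<1$. The learning rates are positive and non-increasing, with $\sum_t\eta_t=\infty$. Put

$$\kappa=\frac{(1-\beta_2)(1-\beta_1^2/\beta_2)}{(1-\beta_1)^2},\qquad \rho=\frac{\max\{\beta_2-\beta_1,0\}}{\sqrt{\beta_2}\,(1-\beta_1)},$$

and define the *determinant ball*

$$\mathcal B=\left\{W\in\mathbb R^{d\times n}:\ \kappa WW^\top\preceq I,\ \ \det(I-\kappa WW^\top)\ge\rho^{2d}\right\}.$$

Let $\mathcal B^\circ$ consist of the nonzero $W$ for which both inequalities are strict and, if $d\ge2$, $WW^\top$ is not a multiple of $I$. This set is open and dense in $\mathcal B$.

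**Theorem 1.1.** *Let $L$ be continuously differentiable.*

1. *If Algorithm 1 converges to $X_\infty$ from some initial state, then*
$$\langle-\lambda X_\infty,\nabla L(X_\infty)\rangle=\|\nabla L(X_\infty)\|_*\qquad\text{and}\qquad\lambda X_\infty\in1.02\,\mathcal B,$$
*where $\|\cdot\|_*$ is the nuclear norm. If $\beta_1=0$, or $\beta_1\ge\beta_2$, or $d=1$, then $\lambda X_\infty\in\mathcal B$. Both membership statements hold for arbitrary bounded gradient sequences.*
2. *Suppose that $\eta_t^{1/t}\to1$, that $L$ is strongly convex, and that its minimizer satisfies $\lambda X^*\in\mathcal B^\circ$. Then Algorithm 1 converges to $X^*$ from some initial state.*

Part 2 covers constant and polynomially decaying learning rates, and losses as simple as $\frac12\|X-X^*\|_F^2$.

The largest spectral norm in $\mathcal B$ is $\sqrt{(1-\rho^{2d})/\kappa}$. For $\beta_1>\beta_2$ this is $\kappa^{-1/2}>1$. For $\beta_1\le\beta_2$ we have $\kappa=1-\rho^2$, so it equals

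$$\sqrt{1+\rho^2+\rho^4+\dots+\rho^{2(d-1)}}.$$

The radius found by Xie and Li is the first term of this series. With $(\beta_1,\beta_2)=(0.9,0.999)$ and $d=100$, the radius is about $6.7$. As $\beta_2\to1$ with $\beta_1$ and $d$ fixed, $\kappa\to0$ and $\mathcal B$ tends to $\{\|W\|_F\le\sqrt d\}$.

**Corollary 1.2.** *Suppose $\eta_t^{1/t}\to1$. The following are equivalent:*

- *For every continuously differentiable loss and every initial state, any limit of Algorithm 1 is a KKT point of $\min_{\|X\|_{\rm op}\le1/\lambda}L(X)$.*
- *Either $\beta_1=\beta_2$, or $d=1$ and $\beta_1\le\beta_2$.*

**Contributions.**

1. In Section 4, we bound the mean squared update of matrix Adam for every bounded gradient sequence (Lemma 4.2). For $n\le d$, the bound describes the attainable values exactly, up to closure. It implies part 1 of Theorem 1.1.
2. In Section 5, we prove part 2. We also show that cyclic mini-batches lead arbitrarily close to any point of $\mathcal B/\lambda$ from *every* initial state (Theorem 5.2).
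3. For ordinary AdamW with $\beta_2<\beta_1<\sqrt{\beta_2}$, we obtain the exact worst-case radius $\kappa^{-1/2}/\lambda$. Xie and Li showed by example that $1/\lambda$ can fail when $\beta_1>\beta_2$.

## 2 Preliminaries and Notations

**Notations.** We write $\|\cdot\|$ for the spectral norm, which is the Euclidean norm on vectors. By Xie and Li (2024, Lemma 3.8), $X$ is a KKT point of $\min_{\|X\|\le1/\lambda}L(X)$ if and only if

$$\|X\|\le1/\lambda\qquad\text{and}\qquad\langle-\lambda X,\nabla L(X)\rangle=\|\nabla L(X)\|_*.$$

Corollary 1.2 therefore follows from Theorem 1.1 and the formula for the radius of $\mathcal B$.

**Normalized coordinates.** Let $a=\beta_1/\sqrt{\beta_2}$, $b=\sqrt{\beta_2}$ and $s=\sqrt{1-a^2}$. Define

$$D_t=\sqrt\kappa\,\Delta_t,\qquad A_t=bV_t^{-1/2}V_{t-1}^{1/2},\qquad B_t=\sqrt{1-\beta_2}\,V_t^{-1/2}G_t.$$

The two moment recursions are equivalent to

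$$D_t=aA_tD_{t-1}+sB_t,\qquad A_tA_t^\top+B_tB_t^\top=I.\tag{1}$$

In particular $\|D_t\|\le a\|D_{t-1}\|+s$, so the updates are bounded.

Momentum enters through the increasing function

$$\alpha(c)=\frac{c+a}{1+ac},\qquad c\in[0,1].$$

It satisfies $\alpha(1)=1$, $\alpha(\rho)=\max\{a,b\}$, and

$$\alpha(c)-c=\frac{a(1-c^2)}{1+ac},\qquad \sqrt{1-\alpha(c)^2}=\frac{s\sqrt{1-c^2}}{1+ac},\qquad 1-a\alpha(c)=\frac{s^2}{1+ac}.\tag{2}$$

**Weighted averages.** Write $\operatorname{Avg}_Ty_t=\sum_{t=1}^T\eta_ty_t\big/\sum_{t=1}^T\eta_t$. The following standard facts are proved in Appendix A.

**Lemma 2.1.**

1. *If $y_t$ is bounded above, then $\limsup_T\operatorname{Avg}_T(y_t-y_{t-1})\le0$. Hence $\operatorname{Avg}_T(y_t-y_{t-1})\to0$ for bounded sequences, and the averages of a periodic sequence tend to its mean.*
2. *If $\eta_t\to0$ and $\Delta_t-\hat\Delta_t\to0$, where $\hat\Delta_t$ is periodic with mean $\hat W$, then $X_t\to-\hat W/\lambda$.*

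## 3 Warm Up: Why a Determinant Appears

### 3.1 The case without momentum

Let $\beta_1=0$, so that $\kappa=1-\beta_2$ and $\rho^2=\beta_2$. Taking determinants in (1) gives

$$\log\det(I-\kappa\Delta_t\Delta_t^\top)=d\log\beta_2-(\log\det V_t-\log\det V_{t-1}).$$

The left side is concave in $\Delta_t$, and the last term telescopes. For bounded gradients, every limit of the average update therefore lies in $\mathcal B$.

This is a single constraint shared by $d$ directions. The spectral norm would impose a separate constraint on each direction. Theorem 1.1 shows that only the shared constraint is enforced.

### 3.2 Three mini-batches in the plane

The spectral norm constraint already fails in a small example.

**Proposition 3.1.** *Let $d=2$, $n=1$, $\beta_1<\beta_2$ and $\eta_t\to0$. Cycle through three linear losses with gradients $(1,\delta)$, $(1,0)$ and $(1,0)$, where $\delta>0$. From every initial state, Algorithm 1 converges to a point satisfying*

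$$-\lambda X_\infty=(1,\mu)+O(\delta),$$

*where $\mu<0$ depends only on $\beta_1,\beta_2$.*

Thus an arbitrarily small disagreement between batches moves the limit a fixed distance outside the ball of radius $1/\lambda$. The proof is in Appendix A.

## 4 Implicit Bias of Matrix AdamW

We follow Xie and Li in identifying the limit with an average update. Proofs for this section are in Appendix B.

**Lemma 4.1.** *Suppose the gradients are bounded and $X_t\to X_\infty$. Let $W=-\lambda X_\infty$, and let $\sigma_1^2,\dots,\sigma_d^2$ be the eigenvalues of $WW^\top$. Then:*

1. *$\operatorname{Avg}_T\Delta_t\to W$.*
2. *If $G_t\to G$, then $\langle W,G\rangle=\|G\|_*$.*
3. *We have $\kappa\sigma_i^2\le1$ for all $i$, and*
$$\prod_{i=1}^d\alpha\Big(\sqrt{1-\kappa\sigma_i^2}\Big)\ge b^d.\tag{3}$$

The third property requires a new bound on the average update.

### 4.1 A sharp bound for the average update size

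With momentum, the determinant in Section 3.1 no longer telescopes. We instead complete $[B_t\ A_t]$ to an orthogonal matrix. This gives an energy identity, together with an auxiliary matrix whose determinant does telescope.

**Lemma 4.2.** *Let the gradient sequence be bounded, and let $\Sigma$ be any limit point of $\operatorname{Avg}_T\Delta_t^\top\Delta_t$. Then $\kappa\Sigma\preceq I$, and the eigenvalues $c_1,\dots,c_n$ of $(I-\kappa\Sigma)^{1/2}$ satisfy*

$$\prod_{i=1}^n\frac{c_i+a}{1+ac_i}\ge b^d.\tag{4}$$

*Conversely, if $n\le d$, every $\Sigma\succeq0$ with these properties is approximated arbitrarily well by such limit points.*

For $d=n=1$ and $\beta_1\le\beta_2$, inequality (4) says $\Sigma\le1$. This recovers the asymptotic bound used by Xie and Li.

### 4.2 Comparison with the determinant ball

**Lemma 4.3.** *If $\kappa WW^\top\preceq I$ and (3) holds, then $W\in1.02\,\mathcal B$. If $\beta_1=0$, or $\beta_1\ge\beta_2$, or $d=1$, then $W\in\mathcal B$.*

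A convergent full-batch run has convergent gradients, and $\mathcal B=-\mathcal B$. Lemmas 4.1 and 4.3 therefore prove part 1 of Theorem 1.1.

## 5 Reaching the Determinant Ball

When the eigenvalues of $V_t$ are widely separated, $A_t$ is almost triangular in their eigenbasis. Only its diagonal then determines whether $V_t$ grows. The off-diagonal entries can build up a large singular value of the update without causing growth. In a suitable basis the diagonal entries are nearly equal, so only their product matters.

The next lemma makes this precise. Proofs for this section are in Appendix C.

**Lemma 5.1 (Steering).** *For each $W\in\mathcal B^\circ$ there are $\varepsilon,C>0$, rates $b<r_-<r<1$, and initial moments $M_0$ and $V_0\succ0$ with the following property. For every sequence $(W_t)_{t\ge1}$ with $\|W_t-W\|\le\varepsilon$, there are gradients $G_t$ for which*

$$\Delta_t=W_t,\qquad\|G_t\|\le Cr^t,\qquad V_t^{1/2}\succeq C^{-1}r_-^tI.$$

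*Each $G_t$ is a continuous function of $W_1,\dots,W_t$.*

Part 2 of Theorem 1.1 follows from a fixed-point argument that makes these gradients agree with those of the given loss. The resulting initial state is tuned to the loss, as it is in the counterexample of Xie and Li (2024, Appendix B.3). With mini-batches, the initial state can be arbitrary.

**Theorem 5.2.** *For every $W\in\mathcal B$ and $\varepsilon>0$ there is a finite list of linear losses with the following property. If $\eta_t\to0$ and Algorithm 1 cycles through the list, then from every initial state it converges to a point with $\|\lambda X_\infty+W\|\le\varepsilon$.*

## 6 Related Work

**Weight decay and norm constraints.** The closest work is Xie and Li (2024). Our question, the averaging argument, and the first two parts of Lemma 4.1 are modeled on theirs. Chen et al. (2024) establish a constraint for Lion, and Chen et al. (2025) establish the spectral norm constraint for Muon. For those two methods, every individual update lies in the relevant unit ball.

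**Matrix second moments.** Algorithm 1 descends from full-matrix AdaGrad (Duchi et al., 2011) and Shampoo (Gupta et al., 2018). Xie et al. (2025a) and An et al. (2025) analyze the one-sided method in spectral geometry. Xie et al. (2025b) observe that noncommutativity obstructs the scalar telescoping argument. They replace it by a matrix inequality that costs logarithmic factors.

Li et al. (2026) prove convergence rates for damped AdamW-style Shampoo, including the one-sided case. They show that $\lambda\|X_t\|<1$ over a finite horizon when $\lambda$ is small in terms of that horizon. Eschenhagen et al. (2026) interpret Shampoo's updates as semi-orthogonal on time average and in expectation. These results do not determine the possible limits at fixed weight decay.

**Techniques.** Telescoping $\log\det V_t$ is standard in online learning (Hazan et al., 2007). Our orthogonal completion is a form of the dilation of Halmos (1950), and identity (7) below is the classical Möbius identity for contractions. The triangular basis comes from Horn (1954), in the real form given by Jiang et al. (2008).

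## 7 Discussion and Future Works

For $0<\beta_1<\beta_2$ and $d\ge2$, we determine the set of limits only up to a dilation of 2%. Lemma 4.2 is already sharp for $n\le d$. Any improvement of the outer bound in that case must use more than the mean squared update.

Our constructions are worst-case examples with ill-conditioned second moments. We do not claim that the full-batch trajectories are stable, or that typical training runs approach the boundary of $\mathcal B/\lambda$.

Like Xie and Li, we omit damping. With a fixed damping term $\epsilon I$, a full-batch limit with gradient $G$ satisfies $-\lambda X_\infty=(GG^\top+\epsilon I)^{-1/2}G$ and lies in the spectral ball. The mini-batch examples persist for small $\epsilon$, because their periodic second moments are positive definite. It would be useful to know the limit set as a function of the ratio between damping and noise.

## 8 Conclusions

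Adam-type smoothing need not preserve the constraint of the underlying steepest descent method. With a matrix second moment and $d\ge2$, it preserves the spectral norm constraint exactly when $\beta_1=\beta_2$. In general the constraint is, to within 2%, a determinant ball whose shape depends on the dimension and on both momentum parameters.

## A Omitted Proofs in Sections 2 and 3

**Proof of Lemma 2.1.** Let $w_t=\sup_ky_k-y_t\ge0$. Summation by parts gives

$$\sum_{t=1}^T\eta_t(y_t-y_{t-1})=\eta_1w_0+\sum_{t=1}^{T-1}(\eta_{t+1}-\eta_t)w_t-\eta_Tw_T\le\eta_1w_0.$$

Divide by $\sum_{t\le T}\eta_t\to\infty$. For a bounded sequence, apply this to both $y_t$ and $-y_t$. A periodic sequence minus its mean is the difference sequence of a bounded sequence. This proves part 1.

For part 2, write $\hat\Delta_t-\hat W=Y_t-Y_{t-1}$ with $Y_t$ bounded, and set $Z_t=X_t+\hat W/\lambda+\eta_tY_t$. For $t\ge2$,

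$$Z_t=(1-\lambda\eta_t)Z_{t-1}+(\eta_t-\eta_{t-1}+\lambda\eta_t\eta_{t-1})Y_{t-1}+o(\eta_t).$$

The forcing is an absolutely summable sequence plus $o(\eta_t)$. Since $\sum\eta_t=\infty$, unrolling the recursion gives $Z_t\to0$. ∎

**Proof of Proposition 3.1.** Let $p,q$ be the probability vectors on $\{0,1,2\}$ with $p_j\propto\beta_1^j$ and $q_j\propto\beta_2^j$. The moments converge to a periodic orbit. On this orbit, $j$ steps after the gradient $(1,\delta)$,

$$M=\begin{pmatrix}1\\ \delta p_j\end{pmatrix},\qquad V=\begin{pmatrix}1&\delta q_j\\ \delta q_j&\delta^2q_j\end{pmatrix}.$$

Here $\sqrt{\det V}=\delta w_j$, with $w_j=\sqrt{q_j(1-q_j)}>0$. The $2\times2$ formula

$$V^{-1/2}=\frac{\operatorname{adj}V+\sqrt{\det V}\,I}{\sqrt{\det V}\,\sqrt{\operatorname{tr}V+2\sqrt{\det V}}}$$

gives $V^{-1/2}M=(1,(p_j-q_j)/w_j)+O(\delta)$. By Lemma 2.1, the stated limit holds with

$$3\mu=\sum_j\frac{p_j-q_j}{w_j}=(p_0-q_0)\Big(\frac1{w_0}-\frac1{w_1}\Big)+(p_2-q_2)\Big(\frac1{w_2}-\frac1{w_1}\Big).$$

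For distinct $i,j,k$ we have $w_i^2-w_j^2=(q_i-q_j)q_k$, so $w_0>w_1>w_2$. Also $\beta_1<\beta_2$ gives $p_0>q_0$ and $p_2<q_2$. Both terms are therefore negative. ∎

## B Omitted Proofs in Section 4

### B.1 Proof of Lemma 4.2

**Orthogonal completion.** Since $A_t$ is invertible, (1) gives $\|B_t\|<1$. Define

$$H_t=(I_n-B_t^\top B_t)^{1/2},\qquad J_t=-H_tB_t^\top A_t^{-\top}.$$

Then $H_tB_t^\top+J_tA_t^\top=0$. The identity $I+B_t^\top(I-B_tB_t^\top)^{-1}B_t=H_t^{-2}$ gives $H_t^2+J_tJ_t^\top=I$. Thus the square matrix in

$$\begin{pmatrix}B_t&A_t\\H_t&J_t\end{pmatrix}\begin{pmatrix}sI\\aD_{t-1}\end{pmatrix}=\begin{pmatrix}D_t\\E_t\end{pmatrix},\qquad E_t:=sH_t+aJ_tD_{t-1},$$

is orthogonal. Comparing Gram matrices yields

$$D_t^\top D_t+E_t^\top E_t=s^2I+a^2D_{t-1}^\top D_{t-1}.\tag{5}$$

Moreover, $\det H_t^2=\det(I-B_tB_t^\top)=\det(A_tA_t^\top)$, so

$$\log\det H_t=d\log b-\tfrac12(\log\det V_t-\log\det V_{t-1}).\tag{6}$$

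**Averaging.** Take a subsequence of times $T$ that defines $\Sigma$. Refine it so that the finitely many bounded averages used below converge, and denote their limits by a bar. Lemma 2.1 and (5) give

$$\overline{E_t^\top E_t}=s^2(I-\kappa\Sigma).$$

In particular $\kappa\Sigma\preceq I$.

Let $e_1,\dots,e_n$ be orthonormal eigenvectors corresponding to $c_1,\dots,c_n$, and put $h_i=\overline{e_i^\top H_te_i}\in[0,1]$. Then

$$\overline{\|E_te_i\|^2}=s^2c_i^2,\qquad \overline{\|D_{t-1}e_i\|^2}=1-c_i^2,\qquad \overline{\|J_t^\top e_i\|^2}=1-\overline{\|H_te_i\|^2}\le1-h_i^2.$$

Average the identity $s\,e_i^\top H_te_i=e_i^\top E_te_i-a\langle J_t^\top e_i,D_{t-1}e_i\rangle$ and apply Cauchy–Schwarz to both terms. This gives

$$s(h_i-c_i)\le a\sqrt{1-h_i^2}\sqrt{1-c_i^2}.$$

The left side is strictly increasing in $h_i$, and the right side is non-increasing. By (2), they agree at $h_i=\alpha(c_i)$. Hence $h_i\le\alpha(c_i)$.

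Bounded gradients make $\log\det V_t$ bounded above. Jensen's inequality, Hadamard's inequality, (6) and Lemma 2.1 now give

$$\sum_i\log\operatorname{Avg}_T(e_i^\top H_te_i)\ge\operatorname{Avg}_T\log\det H_t\ge d\log b-o(1).$$

Therefore $\prod_i\alpha(c_i)\ge\prod_ih_i\ge b^d$, which is (4).

**Sharpness.** Let $n\le d$. After rotating the columns, assume $\kappa\Sigma=\operatorname{diag}(1-c_j^2)$. Set $c_j=1$ for $n<j\le d$.

Divide time into phases of length $m$. In phase $k$, give row $i$ the label $j\in\{1,\dots,d\}$ with $j\equiv i+k\pmod d$. Let $A_t$ be diagonal with $i$th entry $\alpha(c_j)$. Let row $i$ of $B_t$ be $\sqrt{1-\alpha(c_j)^2}\,e_j^\top$ if $j\le n$, and zero otherwise. Then $A_tA_t^\top+B_tB_t^\top=I$.

These matrices are realized by $M_0=0$, $V_0=I$, and

$$V_t^{1/2}=bV_{t-1}^{1/2}A_t^{-1},\qquad G_t=V_t^{1/2}B_t/\sqrt{1-\beta_2}.$$

Over $d$ phases, each diagonal entry of $V_t^{1/2}$ is multiplied by $(b^d/\prod_j\alpha(c_j))^m\le1$. So the gradients are bounded.

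Within a phase, (1) and (2) show that row $i$ of $D_t$ approaches $\sqrt{1-c_j^2}\,e_j^\top$, read as zero for $j>n$. After $u$ steps of the phase the error is $O(a^u)$, uniformly in $m$. This error bound is periodic in $t$ with mean $O(1/m)$. By Lemma 2.1, every limit point of $\operatorname{Avg}_T\Delta_t^\top\Delta_t$ is $\Sigma+O(1/m)$. ∎

### B.2 Proof of Lemma 4.1

1. Summing the parameter updates gives $\sum_{t\le T}\eta_t\Delta_t=X_0-X_T-\lambda\sum_{t\le T}\eta_tX_{t-1}$. Divide by $\sum_{t\le T}\eta_t$ and let $T\to\infty$.

2. We have $M_t\to G$ and $V_t^{1/2}\to(GG^\top)^{1/2}$. Since $\Delta_t$ is bounded, averaging $V_t^{1/2}\Delta_t=M_t$ gives $(GG^\top)^{1/2}W=G$. If $G=U\Lambda Q^\top$ is a compact singular value decomposition, this says $U^\top W=Q^\top$. Thus $\langle W,G\rangle=\operatorname{tr}\Lambda$.

3. Let $\Sigma$ be a limit point as in Lemma 4.2. Jensen's inequality gives $W^\top W\preceq\Sigma$. The ordered eigenvalues of $I-\kappa W^\top W$ therefore dominate those of $I-\kappa\Sigma$. Since $\alpha$ is increasing and zero singular values contribute $\alpha(1)=1$, (4) implies (3). ∎

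### B.3 Proof of Lemma 4.3

Write $c_i=\sqrt{1-\kappa\sigma_i^2}$. If $\beta_1\ge\beta_2$, then $\rho=0$ and there is nothing to prove. Otherwise $b=\alpha(\rho)$. If $\beta_1=0$, then $\alpha(c)=c$ and (3) is the determinant inequality. If $d=1$, then (3) says $c_1\ge\rho$.

For the general case, put $y(c)=\frac{1-c}{1+c}$, $y_i=y(c_i)$ and $q=\frac{1-a}{1+a}$. Then $y(\alpha(c))=q\,y(c)$ and $-\log c=2\operatorname{artanh}y(c)$. So (3) becomes

$$\sum_i\operatorname{artanh}(qy_i)\le d\operatorname{artanh}(q\,y(\rho)).$$

Using $qy\le\operatorname{artanh}(qy)\le q\operatorname{artanh}y$, we get $\sum_iy_i\le-\frac d2\log\rho$. Equivalently, $\prod_ie^{-4y_i}\ge\rho^{2d}$.

We claim that

$$\frac{4y}{(1+y)^2}\le1.04\,(1-e^{-4y})\qquad\text{for }0\le y\le1.$$

Since $\kappa\sigma_i^2=4y_i/(1+y_i)^2$, the claim gives $1-\kappa\sigma_i^2/1.04\ge e^{-4y_i}$. Hence $W\in\sqrt{1.04}\,\mathcal B\subseteq1.02\,\mathcal B$.

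For $y>0$, taking reciprocals turns the claim into $2+2\coth2y\le1.04\,(2+y+1/y)$. As $2+y+1/y\ge4$, it suffices to show that

$$f(z):=\coth z-1/z-z/4\le0.08\qquad\text{for }0<z\le2.$$

The function $f$ is concave, by the classical inequality $(\sinh z/z)^3\ge\cosh z$. Direct evaluation gives $f(5/4)<0.067$ and $|f'(5/4)|<0.001$. The tangent at $5/4$ therefore bounds $f$ by $0.069$ on $(0,2]$. ∎

## C Omitted Proofs in Section 5

### C.1 Proof of Lemma 5.1

Put $D=\sqrt\kappa\,W$ and $P=I-DD^\top\succ0$. Since $W\in\mathcal B^\circ$, the number $g=(\det P)^{1/(2d)}$ lies in $(\rho,1)$.

**Choosing a basis.** We use the following theorem (Horn, 1954; Jiang et al., 2008). If $c_i,\tau_i>0$ and $(\log c_i)$ is majorized by $(\log\tau_i)$, then some real lower triangular matrix has diagonal $(c_1,\dots,c_d)$ and singular values $\tau_1,\dots,\tau_d$.

Let $\tau_i$ be the eigenvalues of $P^{1/2}$. For $d\ge2$ they are not all equal. So for $1\le k<d$, the $k$ largest $\log\tau_i$ sum to strictly more than $k\log g$. For small $\zeta>0$, the numbers $c_i=g\,e^{\zeta(i-(d+1)/2)}$ therefore satisfy the majorization condition, and

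$$\rho<c_1<\dots<c_d<1.$$

The algorithm is equivariant under orthogonal changes of basis in $\mathbb R^d$. We may thus assume $P=\Theta_*\Theta_*^\top$, where $\Theta_*$ is lower triangular with diagonal $(c_i)$.

**A triangular solution.** Eliminating $B_t$ from (1) gives $\Phi(A_t;D_{t-1},D_t)=0$, where

$$\Phi(A;D',D'')=s^2(AA^\top-I)+(D''-aAD')(D''-aAD')^\top.$$

Let $\Theta(A)=(I-aA)^{-1}(A-aI)$. Expanding both products shows that

$$(I-aA)(I-aA)^\top-(A-aI)(A-aI)^\top=s^2(I-AA^\top).\tag{7}$$

Consequently

$$\Phi(A;D,D)=(I-aA)\big(\Theta(A)\Theta(A)^\top-P\big)(I-aA)^\top.$$

This vanishes at $A_*=(\Theta_*+aI)(I+a\Theta_*)^{-1}$.

At $A_*$, the derivative of $\Phi(\cdot\,;D,D)$ is an isomorphism from lower triangular matrices to symmetric matrices. Indeed, $A\mapsto\Theta(A)$ is a local diffeomorphism of the lower triangular matrices, and $\Theta\mapsto\Theta\Theta^\top$ is locally inverted by Cholesky factorization.

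The lower triangular matrix $N_*=bA_*^{-1}$ has diagonal entries $r_i=b/\alpha(c_i)$. Since $\alpha(\rho)\ge b$,

$$1>r_1>\dots>r_d>b.$$

**One step.** Set $D_0=D$ and $D_t=\sqrt\kappa\,W_t$. We construct $S_t=V_t^{1/2}$ in the form $S_t=U_t^\top\Lambda_tU_t$, with $U_t$ unit upper triangular and $\Lambda_t$ positive diagonal.

Write $U=U_{t-1}$ and $\Lambda=\Lambda_{t-1}=\operatorname{diag}(\ell_i)$. Let $\delta_{t-1}=\max_{i<j}\ell_j/\ell_i$, taken to be zero when $d=1$. For a lower triangular unknown $N$, define

$$Y_{ij}=\begin{cases}N_{ij},&i\ge j,\\(\ell_j/\ell_i)N_{ji},&i<j,\end{cases}\qquad A_t=bU^{-1}Y^{-1}U,\qquad S_t=U^\top\Lambda YU.$$

Then $\Lambda Y$ and $S_t$ are symmetric, and $A_t=bS_t^{-1}S_{t-1}$.

Regard $U$, the ratios $(\ell_j/\ell_i)_{i<j}$, $D_{t-1}$ and $D_t$ as parameters. At the parameter value $(I,0,D,D)$, the equation $\Phi=0$ has the solution $N=N_*$, and its derivative in $N$ is invertible. The implicit function theorem gives a continuous solution $N$ on a neighborhood of that parameter value.

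Near $N_*$, the matrix $Y$ factors smoothly as $Y=KR$, with $K$ lower triangular and $R$ unit upper triangular. We have $R=I$ when $Y$ is lower triangular, so $\|R-I\|\le C_1\delta_{t-1}$ for a constant $C_1$. Since $\Lambda Y$ is symmetric, uniqueness of the LDU factorization gives

$$\Lambda Y=R^\top\Lambda_tR,\qquad\Lambda_t=\Lambda\operatorname{diag}(K_{11},\dots,K_{dd}).$$

Thus $S_t\succ0$ has the required form, with $U_t=RU$.

**All steps.** Shrink the neighborhood so that, for some fixed $b<r_-<r<1$ and $\theta<1$,

$$r_-\le K_{ii}\le r,\qquad K_{jj}/K_{ii}\le\theta\quad(i<j).$$

Take $U_0=I$. As long as the parameters remain in the neighborhood,

$$\delta_t\le\theta^t\delta_0,\qquad\|U_t-I\|\le\exp\!\Big(\frac{C_1\delta_0}{1-\theta}\Big)-1.$$

Choose $\Lambda_0$ with $\delta_0$ small, and choose $\varepsilon$ small. By induction the parameters remain in the neighborhood for all $t$. The eigenvalues of $S_t$ then lie between fixed positive multiples of $r_-^t$ and $r^t$.

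Finally, set

$$V_t=S_t^2,\qquad M_t=\frac{S_tD_t}{\sqrt\kappa},\qquad G_t=\frac{S_t(D_t-aA_tD_{t-1})}{s\sqrt{1-\beta_2}}.$$

Because $\Phi=0$, both equations in (1) hold. These matrices therefore obey the moment recursions, with $\Delta_t=W_t$. The stated bounds and continuity follow from the construction. ∎

### C.2 Proof of part 2 of Theorem 1.1

Apply Lemma 5.1 to $W=-\lambda X^*$. By strong convexity, the map $\Psi(G)=(\nabla L)^{-1}(G)-X^*$ is well defined and Lipschitz, with $\Psi(0)=0$.

For $\gamma>0$, let $\mathcal Z$ be the set of sequences $(Z_t)_{t\ge0}$ with $\|Z_t\|\le\gamma r^t$. It is convex, and compact in the product topology. For $Z\in\mathcal Z$, define

$$W_t(Z)=W+\frac{(1-\lambda\eta_t)Z_{t-1}-Z_t}{\eta_t}.\tag{8}$$

Since $\eta_t^{1/t}\to1$, the sequence $r^t/\eta_t$ is bounded. For small $\gamma$ we thus have $\|W_t(Z)-W\|\le\varepsilon$ for all $t$ and $Z$. Let $G_t(Z)$ be the gradients supplied by Lemma 5.1, and put

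$$F(Z)_t=\Psi\big(\omega\,G_{t+1}(Z)\big).$$

For small $\omega>0$, the bound $\|G_t(Z)\|\le Cr^t$ shows that $F$ maps $\mathcal Z$ into itself. Each coordinate of $F$ depends continuously on finitely many coordinates of $Z$. The Schauder–Tychonoff theorem gives a fixed point $Z$, which satisfies

$$\nabla L(X^*+Z_{t-1})=\omega\,G_t(Z)\qquad\text{for all }t\ge1.$$

Start Algorithm 1 from $(X^*+Z_0,\ \omega M_0,\ \omega^2V_0)$. Multiplying the gradients and first moments by $\omega$, and the second moments by $\omega^2$, leaves every update unchanged. Induction using (8) gives $\Delta_t=W_t(Z)$ and $X_t=X^*+Z_t$. Hence $X_t\to X^*$. ∎

### C.3 Proof of Theorem 5.2

By density, we may assume $W\in\mathcal B^\circ$. Apply Lemma 5.1 with $W_t\equiv W$, obtaining $G_t$, $M_t$ and $V_t$. We cycle through the losses $\langle G_1,X\rangle,\dots,\langle G_T,X\rangle$, with $T$ large. All constants below are independent of $T$.

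From any initial state, the moments converge to the periodic orbit given for $0\le t\le T$ by

$$\hat M_t=M_t+\beta_1^t(\hat M_0-M_0),\qquad\hat V_t=V_t+\beta_2^t(\hat V_0-V_0),$$

where

$$\hat M_0=\frac{M_T-\beta_1^TM_0}{1-\beta_1^T},\qquad\hat V_0=\frac{V_T-\beta_2^TV_0}{1-\beta_2^T}\succeq0.$$

Both $\hat M_0$ and $\hat V_0$ are bounded uniformly in $T$. Since $r_-^2>\beta_2$, there are $t_0$ and $c>0$ such that

$$\hat V_t\succeq V_t-\beta_2^tV_0\succeq c\,r_-^{2t}I\qquad\text{for }t_0\le t\le T.$$

For $T\ge t_0$, it follows that $\hat V_0=\hat V_T\succ0$, so the whole orbit is positive definite. The actual updates therefore approach the periodic sequence $\hat\Delta_t=\hat V_t^{-1/2}\hat M_t$.

Write $S=V_t^{1/2}$ and $\hat S=\hat V_t^{1/2}$. Expressing $\hat V_t-V_t=\hat S(\hat S-S)+(\hat S-S)S$ in the two eigenbases gives

$$\|\hat S-S\|_F\le\frac{\|\hat V_t-V_t\|_F}{\lambda_{\min}(\hat S)+\lambda_{\min}(S)}.$$

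Using $M_t=SW$, we obtain for $t_0\le t\le T$

$$\hat\Delta_t-W=\hat S^{-1}\big[(S-\hat S)W+\hat M_t-M_t\big]=O\big((\beta_2/r_-^2)^t+(\beta_1/r_-)^t\big).$$

This bound is summable because $\beta_1<b<r_-$. For the first $t_0$ steps, (1) and periodicity give $\sqrt\kappa\,\|\hat\Delta_t\|\le s/(1-a)$.

The mean of $\hat\Delta_t$ over one period is therefore $\hat W=W+O(1/T)$. By Lemma 2.1, $X_t\to-\hat W/\lambda$. Taking $T$ large completes the proof. ∎
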